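\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,mathtools,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\newcommand{\T}{\scriptscriptstyle\top}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf
Least Conservative Polyhedral Input Schedules for Quadcopter MPC:\\ The Exact Order in the Sampling Period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Cascade MPC schemes for quadcopters keep a filtered acceleration command inside a time-varying ball. They replace the ball by an inscribed cube or dodecahedron, which loses 42\% or 21\% of the radius in the worst direction. We determine how small this loss can be when the filter input is restricted, at each sample, to a precomputed polytope that contains the origin and is given by a fixed number $m\geq6$ of linear inequalities. For a smooth radius that the filter can follow, a sampling period $h$ and a filter time constant $\gamma\geq2h$, the least loss compatible with inter-sample constraint satisfaction has exact order $(h/\gamma)^2\log(\gamma/h)$. Six coupled inequalities per sample attain this order, in an MPC that has no state constraints and makes the outer loop uniformly globally asymptotically stable. Decoupled constraints lose at least a constant times $(h/\gamma)^{5/4}$, even if their axes change at every sample. The constant in our construction is large. For a constant radius and $\gamma=2h$, however, alternating between six and eight inequalities already brings the loss below 15\%.
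\end{abstract}

\section{INTRODUCTION}
A quadcopter that has fallen behind its reference must recover within its thrust limits. Model predictive control (MPC) suits this task because it plans against those limits. The thrust bound, however, is round and holds in continuous time, whereas a linearly constrained MPC imposes finitely many inequalities at the sample times. The conversion from one to the other decides how much thrust the controller can use.

Several recent designs with stability guarantees share one cascade structure. The outer-loop MPC drives a second-order filter, and the filter output is an acceleration command that must stay in a ball of time-varying (TV) radius. In \cite{andrien}, this ball is replaced by a constant cube. In \cite{izadi2024}, the size of the cube varies with time. Izadi et al.\ \cite{source} replace the cube by a dodecahedron, which couples the three axes, and point out that further facets would improve performance at a computational price. More recently, \cite{yang} introduced a scale factor so that only the filter input has to be constrained, but retained the cube. In the worst direction, the cube loses $42.3\%$ of the radius and the dodecahedron loses $20.5\%$, however fast the controller samples.

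Related approximation problems have been studied in convex geometry. Bourgain, Lindenstrauss and Milman \cite{blm} showed that a Minkowski sum of $n$ segments cannot approximate the ball in $\R^3$ with an error of order below $n^{-5/4}$. This rate is attained up to a logarithm in \cite{matousek} and exactly in \cite{siegel}. With auxiliary variables, accuracy $\varepsilon$ can be reached using $O(\log(1/\varepsilon))$ inequalities \cite{btn}, a number that still grows with the accuracy.

This leaves open how far the conservatism of \cite{source} can be reduced with neither more inequalities nor more variables. We answer this question for input polytopes that may change at every sample but are fixed in advance and contain the origin. The filter adds up roughly the last $n=\gamma/h$ of these polytopes, where $\gamma$ is its time constant and $h$ is the sampling period. Only this sum has to fit in the ball, and it can be much rounder than its terms. For $n\geq2$ and a smooth radius that the filter can follow (Assumption~\ref{ass}), we prove the following.
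\begin{itemize}
\item With $m$ inequalities per sample, the loss is at least of order $(mn)^{-2}\log n$, even on average over time and direction (Theorem~\ref{thm:lower}).
\item With boxes of any orientation, the loss is at least of order $n^{-5/4}$ (Theorem~\ref{thm:prism}).
\item Six coupled inequalities per sample achieve a loss of order $n^{-2}\log n$ (Theorem~\ref{thm:upper}). The resulting MPC is always feasible and globally stabilizes the outer loop (Theorem~\ref{thm:mpc}).
\end{itemize}
For every fixed $m\geq6$, the order of the least loss is thus determined, including the logarithm.

The lower bound adapts Roth's orthogonal function method \cite{roth}. Its use of positivity is related to Temlyakov's bounds for discrepancies of even order \cite{temlyakov}. In the construction, averaging a fast coarse signal by a filter is the principle of sigma-delta modulation \cite{dd}, and sampling a few families finely is familiar from ridge approximation \cite{petrushev}. The main new ingredient is an exact decomposition of the ball into a rapidly convergent series of one-parameter families of six-facet polytopes.

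\section{PRELIMINARIES}
We write $\B$ for the closed Euclidean unit ball of $\R^3$ and $\Sp$ for the unit sphere with its uniform probability measure $d\xi$. Further, $\one=[1,1,1]^{\T}$ and $\Phi=(1+\sqrt5)/2$. Uniform global asymptotic stability is abbreviated UGAS.

The support function of a compact convex set $K$ is $H_K(\xi)=\max_{u\in K}\xi^{\T}u$. It satisfies $H_{K+K'}=H_K+H_{K'}$ and $H_{AK}(\xi)=H_K(A^{\T}\xi)$, and $K\subset K'$ is equivalent to $H_K\leq H_{K'}$. Series and integrals of convex sets are defined through their support functions. By Euler's formula, a polytope in $\R^3$ given by $m$ inequalities has at most $2m-4$ vertices. We use the following published result.

\begin{theorem}[\cite{blm}, see also \cite{siegel}]\label{thm:blm}
There is an absolute constant $c>0$ such that every sum $Z$ of $M$ segments centered at the origin of $\R^3$ satisfies
\[
\max_{\xi\in\Sp}|H_Z(\xi)-1|\geq cM^{-5/4}.
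\]
\end{theorem}

\section{DYNAMICS AND PROBLEM FORMULATION}
We consider the outer-loop error model of \cite{source},
\begin{subequations}\label{dyn}
\begin{align}
\dot{\tilde p}&=\tilde v, & \dot{\tilde v}&=-D\tilde v+a_d,\\
\gamma\dot a_d&=\eta-a_d, & \gamma\dot\eta&=u-\eta. \label{filter}
\end{align}
\end{subequations}
All signals take values in $\R^3$, and the drag matrix $D$ is diagonal and positive definite. The input equals $u_k$ on $[t_k,t_{k+1})$, where $t_k=kh$. Throughout, $n=\gamma/h\geq2$. The thrust limits are enforced through
\begin{equation}\label{ball}
\|a_d(t)\|\leq\rho(t)\quad\text{for all }t\geq0.
\end{equation}
In \cite{source}, $\rho=\min(\bar T-\delta,\,T_{\max}-\bar T)$, where $\bar T$ is the reference thrust and $\delta>0$ is a small margin.

\begin{assumption}\label{ass}
The radius $\rho$ is a bounded $C^4$ function on $\R$. There are constants $\sigma_0,\sigma_1>0$ such that $\sigma=\rho+2\gamma\dot\rho+\gamma^2\ddot\rho$ satisfies
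\[
\sigma_0\leq\sigma\leq\sigma_1,\qquad \gamma|\dot\sigma|\leq\sigma_1,\qquad\gamma^2|\ddot\sigma|\leq\sigma_1 .
\]
\end{assumption}

The assumption says that the filter reproduces $\rho$ from a smooth positive input, and it does not involve $h$. It holds for constant $\rho>0$. It also holds for small $\gamma$ if $\inf\rho>0$ and $\rho\in C^4$ is bounded together with its four derivatives. If the minimum defining $\rho$ has corners, our results apply to any smooth minorant that meets the assumption.

Assumption~\ref{ass} is in force from now on. The letters $c$ and $C$ denote positive constants that depend at most on $\sigma_1/\sigma_0$ and may change from line to line.

The impulse response of \eqref{filter} is $\kappa(t)=\gamma^{-2}te^{-t/\gamma}$ for $t\geq0$, and zero for $t<0$. We have $\rho=\kappa*\sigma$, since the filter equation with input $\sigma$ has only one solution that is bounded on $\R$. In particular, $\sigma_0\leq\rho\leq\sigma_1$. The filter belongs to the controller and is started at rest, so
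\[
a_d(t)=\sum_{k\geq0}\kappa_k(t)u_k,\qquad
\kappa_k(t)=\int_{t_k}^{t_{k+1}}\kappa(t-r)\,dr .
\]

An \emph{$m$-schedule} is a sequence of polytopes $U_k\subset\R^3$ that do not depend on the state, contain the origin, and are each given by at most $m$ linear inequalities. Under the constraints $u_k\in U_k$, the accelerations available at time $t$ form the set
\begin{equation}\label{reach}
\mathcal R(t)=\sum_{k\geq0}\kappa_k(t)U_k .
\end{equation}
The fraction of the radius that is unavailable in the direction $\xi\in\Sp$ is
\[
\Delta(t,\xi)=1-H_{\mathcal R(t)}(\xi)/\rho(t).
\]
A schedule is \emph{safe} if $\Delta\geq0$ for all $t\geq0$ and all $\xi$. Equivalently, every admissible input satisfies \eqref{ball}, also between samples. The \emph{loss} and the \emph{mean loss} of a schedule are
\begin{align*}
\varepsilon&=\limsup_{t\to\infty}\ \max_{\xi\in\Sp}\Delta(t,\xi),\\
\bar\varepsilon&=\liminf_{T\to\infty}\frac1T\int_0^T\!\!\int_{\Sp}\Delta(t,\xi)\,d\xi\,dt\ \leq\ \varepsilon .
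\end{align*}

\begin{problem}\label{prob}
For fixed $m$, find the order in $n$ of the least loss of a safe $m$-schedule, and attain it with an MPC law that makes \eqref{dyn} UGAS.
\end{problem}

For constant $\rho$, the state constraints of \cite{source} follow from its input constraint by convexity. That design is then a safe $12$-schedule with loss $1-(3\Phi^{-2}+3\Phi^{-4})^{-1/2}\approx0.205$. For TV $\rho$, it still confines $a_d$ to the inscribed dodecahedron, so it loses at least as much.

\section{LIMITS OF POLYHEDRAL CONSTRAINTS}
\subsection{Coupled constraints}
Along a line of directions, the support function of $U_k$ has fewer than $2m$ corners. To imitate a ball, these corners must be spread evenly over time and direction, on every time scale between $h$ and $\gamma$. Each of these roughly $\log_2 n$ scales adds to the error.

\begin{theorem}\label{thm:lower}
Every safe $m$-schedule satisfies
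\[
\varepsilon\ \geq\ \bar\varepsilon\ \geq\ c\,\frac{\log n}{m^2n^2}.
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:lower}.
\end{proof}

\subsection{Decoupled constraints}
Decoupled constraints describe a box. If two axes are coupled and the third is left independent, they describe a prism. Both obey a stronger bound, even when the axes change with $k$.

\begin{theorem}\label{thm:prism}
Suppose that each set of a safe schedule is the sum of a segment and a planar polygon with at most $m$ sides. Then
\[
\varepsilon\geq c\,(mn)^{-5/4}.
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:prism}.
\end{proof}

\begin{remark}
The inter-sample argument of \cite{source} needs the input set itself to lie in the ball. For constant $\rho$, this requirement alone forces $\bar\varepsilon\geq1/(2m-4)$, for every $h$. To see this, let $v=2m-4$ and $0\leq y\leq1$. The directions with $H_{U_k}>(1-y)\rho$ are covered by $v$ caps of measure $y/2$ each. Hence the mean of $1-H_{U_k}/\rho$ is at least $\int_0^{2/v}(1-vy/2)\,dy=1/v$, and \eqref{reach} gives the claim. A vanishing loss therefore requires inputs that leave the ball while $a_d$ stays inside.
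\end{remark}

\section{A SCHEDULE OF OPTIMAL ORDER}
The construction has three steps. We first build a smooth body from finitely many one-parameter families of polytopes. We then write the ball as a series of linear images of that body. Finally, we distribute the members of all the families over the sample times.

\subsection{A smooth body from tapered boxes}
For $s\in\mathcal S=[-\frac16,\frac16]^3$, define the \emph{tapered box}
\begin{equation}\label{taper}
P(s)=\big\{u\in\R^3 \bigm| |u_i|+s_i\one^{\T}u\leq1,\ i=1,2,3\big\}.
\end{equation}
It is given by six coupled inequalities, and $P(0)$ is a cube. For $\beta\in\{-1,1\}^3$, let $v_\beta(s)$ be the point with coordinates
\[
v_{\beta,i}(s)=\beta_i\Big(1-\frac{s_i\,\one^{\T}\beta}{1+\beta^{\T}s}\Big).
\]

\begin{lemma}\label{lem:taper}
Let $s\in\mathcal S$ and $\xi\in\R^3$. Then $\frac12\B\subset P(s)\subset6\B$. The equation
\begin{equation}\label{tau}
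\tau=\textstyle\sum_i s_i|\xi_i-\tau|
\end{equation}
has a unique solution $\tau$, and
\[
H_{P(s)}(\xi)=\|\xi-\tau\one\|_1=\max_\beta\,\xi^{\T}v_\beta(s).
\]
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:taper}.
\end{proof}

Let $b$ be the centered B-spline of order $152$, that is, the $152$-fold convolution of the indicator of $[-\frac12,\frac12]$. It is even, nonnegative, of class $C^{150}$, and supported in $[-76,76]$. With $q=456$, put
\begin{align*}
W(s)&=b(qs_1)\,b(qs_2)\,b(qs_3),\\
\Lambda&=\{\lambda\in q^{-1}\Z^3\mid \lambda_3=0,\ \|\lambda\|_\infty\leq\tfrac13\}.
\end{align*}
The weight $W$ is supported in $\mathcal S$. For each $\lambda$ in the finite set $\Lambda$, define the family
\[
\mathcal F_\lambda(\theta)=W(\lambda+\theta\one)\,P(\lambda+\theta\one),\qquad\theta\in[-\tfrac12,\tfrac12).
\]
We read this as $\{0\}$ where $W$ vanishes, and extend it to $\R$ with period one.

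\begin{lemma}\label{lem:smooth}
(i) The $j$th Fourier coefficient of $\theta\mapsto H_{\mathcal F_\lambda(\theta)}(\xi)$ has modulus at most $C\|\xi\|/(1+j^2)$.

(ii) The set $K=\sum_{\lambda\in\Lambda}\int_0^1\mathcal F_\lambda(\theta)\,d\theta$ has nonempty interior, $K=-K$, and $H_K\in C^{150}(\R^3\setminus\{0\})$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:smooth}.
\end{proof}

\subsection{From the smooth body to the ball}
The next lemma is proved by cancelling the spherical harmonics of $H_K$ one degree at a time, using thin rotated copies of $K$.

\begin{lemma}\label{lem:series}
Let $K=-K$ be a compact convex set with nonempty interior and $H_K\in C^{150}(\R^3\setminus\{0\})$. There are matrices $A_1,A_2,\ldots\in\R^{3\times3}$ such that
\[
\B=\sum_{i\geq1}A_iK,\qquad\sum_{i\geq1}i^4\|A_i\|<\infty .
\]
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:series}.
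\end{proof}

Apply this to the body of Lemma~\ref{lem:smooth}, list each matrix once for every $\lambda\in\Lambda$, and renumber. This gives
\begin{equation}\label{decomp}
\B=\sum_{i\geq1}\int_0^1A_i\mathcal F_{\lambda_i}(\theta)\,d\theta,
\qquad\sum_{i\geq1}i^4\|A_i\|\leq C .
\end{equation}

\subsection{Ordering the polytopes in time}
Each family is visited along an arithmetic progression of samples, and its parameter advances by $\Phi$ at each visit. Let $\sigma_{[k]}=\sigma(t_k+h/2)$.

\begin{lemma}\label{lem:golden}
Let $F$ be continuous with period one, and let its Fourier coefficients satisfy $|\hat F(j)|\leq M/(1+j^2)$. For all $a\in\Z$, all integers $L\geq1$ and all $t\in\R$,
\begin{multline*}
\Big|L\sum_{l\in\Z}\kappa_{a+lL}(t)\,\sigma_{[a+lL]}F(l\Phi)-\rho(t)\int_0^1F\Big|\\
\leq C\sigma_0ML^2\,\frac{\log n}{n^2}.
\end{multline*}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:golden}.
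\end{proof}

For each integer $p\geq0$, the odd multiples of $2^p$ split into $2^p$ residue classes modulo $2^{2p+1}$. Assign these classes to the indices $2^p\leq i<2^{p+1}$. This partitions $\Z\setminus\{0\}$ into progressions $a_i+L_i\Z$ with $L_i\leq2i^2$. Set $P_0=\{0\}$ and
\begin{equation}\label{Pk}
P_k=L_iA_i\mathcal F_{\lambda_i}(l\Phi)\quad\text{for }k=a_i+lL_i .
\end{equation}
This sequence does not depend on $h$, $\gamma$ or $\rho$. Our schedule is $\sigma_{[k]}P_k$, slightly thickened and rescaled.

\begin{theorem}\label{thm:upper}
For every $n\geq2$ there is a safe $6$-schedule of linear images of tapered boxes such that
\[
\varepsilon\leq C\,\frac{\log n}{n^2},\qquad
c\sigma_0n^{-2}\,\B\subset U_k\subset C\sigma_0\,\B .
\]
Consequently, for every fixed $m\geq6$, the infima of $\varepsilon$ and of $\bar\varepsilon$ over all safe $m$-schedules both have exact order $(h/\gamma)^2\log(\gamma/h)$.
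\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}
The logarithm arises because the sum \eqref{reach} must remain round as time passes. A single Minkowski sum can do without it. In \eqref{decomp}, replace the $i$th integral by the average over $\lfloor n/(2i^2)\rfloor$ equally spaced nodes, and omit it if this number is zero. By Lemma~\ref{lem:smooth}(i), this changes the $i$th term by at most $Ci^4\|A_i\|n^{-2}$. Thus a sum of at most $n$ polytopes with at most six facets approximates $\B$ within $Cn^{-2}$. Theorem~\ref{thm:blm} rules this out for boxes.
\end{remark}

\begin{remark}
The inputs in Theorem~\ref{thm:upper} are bounded independently of $h$. Hence so are $\dot a_d$ and $\ddot a_d$, which enter the attitude loop. The input does switch at the sampling rate, and the constant $C$ from our proof is far too large for direct use. The lower bounds concern schedules only. They do not cover general state constraints, polytopes adapted online, auxiliary variables, or a solver that accepts the ball as a conic constraint.
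\end{remark}

\section{MPC FORMULATION}
Let $x=(\tilde p,\tilde v,a_d,\eta)\in\R^{12}$, and let $x^+=A_dx+B_du$ be the exact discretization of \eqref{dyn}. In the coordinates
\[
x_c=D\tilde p+\tilde v+\gamma(a_d+\eta),\qquad x_s=(\tilde v,a_d,\eta),
\]
it reads $x_c^+=x_c+hu$ and $x_s^+=A_sx_s+B_su$, with $A_s$ Schur stable. Choose $M_s\succ0$ with $A_s^{\T}M_sA_s-M_s=-2I$. By Young's inequality there is $c_s>0$ such that
\begin{equation}\label{iss}
(x_s^+)^{\T}M_sx_s^+-x_s^{\T}M_sx_s\leq-\|x_s\|^2+c_s\|u\|^2 .
\end{equation}

Take a safe schedule with $r_0\B\subset U_k$ for some $r_0>0$ and all $k$, for instance that of Theorem~\ref{thm:upper}. Given $Q,R\succ0$ and a horizon $N\geq1$, the controller applies the first input of the solution to
\begin{align}
\min\ & V(x_{N|k})+\sum_{i=0}^{N-1}\big(x_{i|k}^{\T}Qx_{i|k}+u_{i|k}^{\T}Ru_{i|k}\big)\nonumber\\
\mathrm{s.t.}\ & x_{0|k}=x_k,\quad x_{i+1|k}=A_dx_{i|k}+B_du_{i|k},\label{mpc}\\
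& u_{i|k}\in U_{k+i},\quad i=0,\ldots,N-1.\nonumber
\end{align}
As in \cite{kim,source}, the terminal cost has a quadratic and a cubic part:
\[
V(x)=\Theta_1x_s^{\T}M_sx_s+\Theta_2\Big(\|x_c\|^2+\frac{\|x_c\|^3}{hr_0}\Big).
\]
Here $\Theta_1$ is chosen so that $x^{\T}Qx\leq\Theta_1(\|x_c\|^2+\|x_s\|^2)$ for all $x$, and $\Theta_2\geq\Theta_1+(\Theta_1c_s+\|R\|)/h^2$. The last part of the next theorem shows that the closed loop uses all the acceleration that the schedule provides.

\begin{theorem}\label{thm:mpc}
Problem \eqref{mpc} is convex and feasible for every state, and the closed outer loop is UGAS. If $a_d(0)=\eta(0)=0$, then \eqref{ball} holds at all times. Moreover, let $\xi\in\Sp$, $x_s(0)=0$ and $\tilde p(0)=-\ell D^{-1}\xi$. Then, for every $t\geq0$,
\[
\lim_{\ell\to\infty}\xi^{\T}a_d(t)=\big(1-\Delta(t,\xi)\big)\rho(t).
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:mpc}.
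\end{proof}

Theorems~\ref{thm:lower}, \ref{thm:upper} and~\ref{thm:mpc} solve Problem~\ref{prob} for every $m\geq6$.

\section{NUMERICAL CASE STUDY}
Scheduling already helps at the values $h=0.05$\,s and $\gamma=0.1$\,s used in \cite{source}. The following figures are calculated in closed form, without simulation. Let $\rho$ be constant, and alternate a cube with an octahedron:
\[
U_k=\begin{cases}
\{u\mid\|u\|_\infty\leq0.711\rho\},&k\text{ even},\\
\{u\mid\|u\|_1\leq0.711\sqrt2\,\rho\},&k\text{ odd}.
\end{cases}
\]
Neither set lies in $\rho\B$. Extending the sum \eqref{reach} to all $k\in\Z$ enlarges $\mathcal R(t)$ by a term that vanishes as $t\to\infty$. The even and odd samples then have total weights $(1\pm\zeta)/2$, where $\zeta(t)$ is the response of the filter to a unit square wave of period $\gamma$. Its Fourier series gives
\[
|\zeta|\leq\sum_{j\geq1\text{ odd}}\frac{4}{\pi j\,(1+4\pi^2j^2)}<0.034 .
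\]

By symmetry it suffices to consider $\xi_1\geq\xi_2\geq\xi_3\geq0$. On this cone, the support function of the extended sum is $0.3555\rho\,w^{\T}\xi$, where
\[
w=(1+\zeta)\one+\sqrt2\,(1-\zeta)[1,0,0]^{\T}.
\]
Since $\|w\|\leq2.811$ and $0.3555\cdot2.811<1$, the schedule is safe. The minimum of $w^{\T}\xi$ over unit vectors of the cone is attained on one of its three edges and is at least $2.4$. Hence $\varepsilon<0.147$. Table~\ref{tab} compares this with the inscribed sets.

\begin{table}[t]
\caption{Loss for constant $\rho$ and $\gamma=2h$.}\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Input set} & \textbf{Inequalities on $u_k$} & \textbf{Loss}\\
\hline\hline
Inscribed cube \cite{izadi2024} & 6 & $0.423$\\
\hline
Inscribed dodecahedron \cite{source} & 12 & $0.205$\\
\hline
Alternating schedule & 6 or 8 & $<0.147$\\
\hline
\end{tabular}
\end{table}

\section{CONCLUSIONS AND FUTURE WORK}
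For a smooth thrust radius that the filter can follow, precomputed input polytopes with a fixed number $m\geq6$ of inequalities have a least loss of order $(h/\gamma)^2\log(\gamma/h)$. Attaining this order requires coupled constraints, but only half as many input inequalities as the dodecahedron has. Feasibility, inter-sample constraint satisfaction and UGAS of the outer loop are retained.

We have not determined the optimal dependence on $m$, the order for $m=4$ and $m=5$, or whether schedules of boxes attain the exponent $5/4$. For applications, the next step is to optimize short periodic schedules and to measure the torque ripple that they cause.

\appendices

\section{Proof of theorem \ref{thm:lower}}\label{app:lower}
In Appendices~\ref{app:lower}--\ref{app:upper}, time and acceleration are rescaled so that $\gamma=\sigma_0=1$ and $h=1/n$. By \eqref{reach}, the function $t\mapsto H_{\mathcal R(t)}(\xi)$ is $C^1$, and
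\begin{equation}\label{ode}
(1+\partial_t)^2H_{\mathcal R(t)}(\xi)=H_{U_k}(\xi),\quad t\in(t_k,t_{k+1}).
\end{equation}
Fix $T\geq2$ and orthonormal vectors $\xi',\xi''$, and let $\xi(\theta)=\xi'+\theta\xi''$. On the square $(-2,3)^2$, define
\[
G(t,\theta)=e^t\Big[\rho(T+t)\sqrt{1+\theta^2}-H_{\mathcal R(T+t)}(\xi(\theta))\Big].
\]
Subscripts on $G$ denote distributional derivatives. By \eqref{ode},
\[
G_{tt}=e^t\big[\sigma(T+t)\sqrt{1+\theta^2}-H_{U_k}(\xi(\theta))\big]
\]
when $T+t\in(t_k,t_{k+1})$. The function $H_{U_k}(\xi(\theta))$ is nonnegative, convex and piecewise linear, with fewer than $2m$ corners. Thus
\begin{equation}\label{four}
G_{tt\theta\theta}=f-\mu,\qquad f=\frac{e^t\sigma(T+t)}{(1+\theta^2)^{3/2}}\in[c,C].
\end{equation}
Here $\mu\geq0$ is a measure that, over each sampling interval, is supported on fewer than $2m$ values of $\theta$. Using also safety, $0\in\mathcal R$, and the convexity of $H_{\mathcal R}$, we obtain
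\begin{equation}\label{onesided}
0\leq G\leq C,\qquad G_{tt},\ G_{\theta\theta},\ G_{tt\theta\theta}\leq C .
\end{equation}

\emph{Step 1: an upper bound on the mixed derivative.} We claim that
\begin{equation}\label{energy}
\int_{[0,1]^2}G_{t\theta}^2\leq C\int_{[-1,2]^2}G .
\end{equation}
The derivative $G_{t\theta}$ is a bounded function, and mollification preserves \eqref{onesided} on $(-\frac32,\frac52)^2$. It therefore suffices to prove \eqref{energy} for smooth functions that satisfy \eqref{onesided} there.

At a point of $[-1,2]^2$ and for $|v|<\frac12$, Taylor's formula gives $0\leq G+vG_t+Cv^2$. Taking $v=\pm c\sqrt G$ yields $G_t^2\leq CG$. If $G=0$ at the point, it is a minimum and $G_t=0$. In the same way, $G_\theta^2\leq CG$.

Let $\chi\geq0$ be a fixed smooth function that is supported in $(-1,2)^2$ and equals one on $[0,1]^2$. Integration by parts gives
\begin{multline*}
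\int\chi G_{t\theta}^2=\int\Big[\chi GG_{tt\theta\theta}+\tfrac12\chi_{tt}G_\theta^2+\tfrac12\chi_{\theta\theta}G_t^2\\
+\chi_{t\theta}G_tG_\theta-\tfrac12\chi_{tt\theta\theta}G^2\Big].
\end{multline*}
Every term in the bracket is at most $CG$, which proves \eqref{energy}.

\emph{Step 2: a lower bound on the mixed derivative.} For a dyadic interval $I\subset[0,1]$, let $\psi_I$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Its primitive $\Psi_I$ is a nonnegative tent with integral $|I|^2/4$. The products $\psi_I(t)\psi_J(\theta)$ are mutually orthogonal and have squared norms $|I||J|$.

Call $I\times J$ \emph{empty} if $\mu$ vanishes on its interior. For such a rectangle, \eqref{four} gives
\[
\int G_{t\theta}\,\psi_I\psi_J=\int f\,\Psi_I\Psi_J\geq c|I|^2|J|^2 .
\]
By Bessel's inequality,
\begin{equation}\label{bessel}
\int_{[0,1]^2}G_{t\theta}^2\geq c\sum_{I\times J\text{ empty}}(|I||J|)^3 .
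\end{equation}

Fix $|I|=2^{-i}$ with $0\leq i\leq\log_2n$. The interval $T+I$ meets at most $n|I|+2\leq3n|I|$ sampling intervals, which carry at most $6mn|I|$ corners. Choose the dyadic length $|J|$ so that
\[
12mn|I|\leq|J|^{-1}<24mn|I| .
\]
At least half of the $(|I||J|)^{-1}$ rectangles of this shape are empty. They contribute at least $c(mn)^{-2}$ to \eqref{bessel}. Summing over $i$ and using \eqref{energy} gives
\[
\int_{[-1,2]^2}G\geq c(mn)^{-2}\log n .
\]

\emph{Step 3: averaging.} We have $G\leq C\Delta(T+t,\xi(\theta)/\|\xi(\theta)\|)$. Average the last inequality of Step 2 over all rotations of the pair $\xi',\xi''$. For each $\theta$, the normalized vector is then uniform on $\Sp$, so
\[
\int_{T-1}^{T+2}\!\!\int_{\Sp}\Delta\,d\xi\,dt\geq c(mn)^{-2}\log n .
\]
This holds for every $T\geq2$, which proves the theorem.

\section{Proof of theorem \ref{thm:prism}}\label{app:prism}
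Let $\varepsilon'>\varepsilon$, and choose $T$ so that $0\leq\Delta\leq\varepsilon'$ for $t\geq T$. Let $\psi\geq0$ be a translate of a fixed smooth function, with integral one and support in $(T,T+1)$. Put
\[
Z=\sum_k\Big(\int_{t_k}^{t_{k+1}}\psi\Big)U_k,\qquad r=\int\psi\sigma\geq1 .
\]
By \eqref{ode} and integration by parts, every $\xi\in\Sp$ satisfies
\[
|r-H_Z(\xi)|=\Big|\int\rho\,\Delta(\cdot,\xi)\,(1-\partial_t)^2\psi\Big|\leq C\varepsilon' .
\]
Hence the support function of $(Z+(-Z))/(2r)$ is within $C\varepsilon'$ of one on $\Sp$.

The sum of a polygon with at most $m$ sides and its negative is a centrally symmetric polygon with at most $2m$ sides. It is therefore a sum of at most $m$ centered segments. Since $Z$ has at most $n+2$ nonzero terms, $Z+(-Z)$ is a sum of at most $(m+1)(n+2)$ centered segments. Theorem~\ref{thm:blm} gives $\varepsilon'\geq c(mn)^{-5/4}$, and we let $\varepsilon'$ decrease to $\varepsilon$.

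\section{Proof of lemma \ref{lem:taper}}\label{app:taper}
We have $\|s\|_1\leq\frac12$. Adding the inequalities in \eqref{taper} gives $\|u\|_1\leq3+\frac12\|u\|_1$, so $P(s)\subset6\B$. The inclusion $\frac12\B\subset P(s)$ follows from $|u_i|+s_i\one^{\T}u\leq(1+\sqrt3/6)\|u\|$.

The right-hand side of \eqref{tau} is a contraction in $\tau$, so a unique solution exists. Let $y=\xi-\tau\one$. For $u\in P(s)$,
\[
\xi^{\T}u=y^{\T}u+\tau\one^{\T}u\leq\sum_i|y_i|\big(|u_i|+s_i\one^{\T}u\big)\leq\|y\|_1 .
\]
The point $u=v_\beta(s)$ has $\one^{\T}u=\one^{\T}\beta/(1+\beta^{\T}s)\in[-6,6]$. Therefore $\beta_iu_i=1-s_i\one^{\T}u\geq0$ for each $i$, and $u\in P(s)$. If $\beta_iy_i\geq0$ for all $i$, both inequalities in the display are equalities at this point.

\section{Proof of lemma \ref{lem:smooth}}\label{app:smooth}
(i) Let $F(\theta)=H_{\mathcal F_\lambda(\theta)}(\xi)$. By Lemma~\ref{lem:taper}, $F$ is the maximum of the eight periodic functions $W(s)\xi^{\T}v_\beta(s)$, with $s=\lambda+\theta\one$. Their $C^2$ norms are at most $C\|\xi\|$. Hence $|F|\leq C\|\xi\|$, and $F''\geq-C\|\xi\|$ as a distribution. Since $F''$ has mean zero, it is a measure of total variation at most $2C\|\xi\|$ per period. This gives the bound on the coefficients.

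(ii) The set $K$ contains a ball around the origin by Lemma~\ref{lem:taper}. It is symmetric because $P(-s)=-P(s)$, $W(-s)=W(s)$ and $\Lambda=-\Lambda$. We prove smoothness in three steps.

\emph{Step 1: vanishing moments.} The Fourier transform of $b$ is $(\sin(\pi\omega)/(\pi\omega))^{152}$, which has a zero of order $152$ at each nonzero integer. Poisson summation gives the classical identity \cite{schoenberg}
\[
\sum_{j\in\Z}(z+j)^pb(z+j)=\int r^pb(r)\,dr,\qquad0\leq p\leq151,
\]
for all $z\in\R$. Since $b$ is even, it follows for all $\theta$ that
\begin{equation}\label{odd}
\sum_{r\in\theta+q^{-1}\Z}r^pb(qr)=0\quad\text{for odd }p\leq151 .
\end{equation}
Also, every continuous function $g$ supported in $\mathcal S$ satisfies
\begin{equation}\label{lines}
\sum_{\lambda\in\Lambda}\int_\R g(\lambda+\theta\one)\,d\theta
=\int_0^{1/q}\!\!\sum_{s\in(\theta+q^{-1}\Z)^3}\!\!g(s)\,d\theta .
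\end{equation}

\emph{Step 2: a smooth auxiliary function.} For a sign vector $\beta$, for $\tau\in\R$, and for $y\in\R^3$ with $\beta^{\T}y>0$, define
\begin{align*}
s^\lambda&=\lambda+\frac{\tau-\sum_i\lambda_i\beta_iy_i}{\beta^{\T}y}\,\one,\\
\Gamma_\beta(\tau,y)&=\frac1{\beta^{\T}y}\sum_{\lambda\in\Lambda}W(s^\lambda)\,(1+\beta^{\T}s^\lambda).
\end{align*}
Each $\Gamma_\beta$ is $C^{150}$. Note that $\tau=\sum_is_i^\lambda\beta_iy_i$. For $y\neq0$ in the closed orthant $\{\beta_iy_i\geq0\text{ for all }i\}$, set $\Gamma=\Gamma_\beta$. We show that these pieces fit together to order $150$.

Let $\varphi$ be a smooth test function. For fixed $y$, an affine change of variable gives
\begin{multline*}
\int\varphi(\tau)\Gamma_\beta(\tau,y)\,d\tau\\
=\sum_{\lambda\in\Lambda}\int_\R\varphi\Big(\sum_i\beta_is_iy_i\Big)W(s)(1+\beta^{\T}s)\,d\theta,
\end{multline*}
where $s=\lambda+\theta\one$. Rewrite the right-hand side by \eqref{lines}, apply a derivative $\partial_y^\alpha$ with $|\alpha|\leq150$, and evaluate at a point with $y_i=0$. As a function of $s_i$, the summand is now $b(qs_i)$ times a polynomial of degree at most $151$ in $\beta_is_i$. The coefficients of this polynomial do not involve $\beta_i$. By \eqref{odd}, summation over $s_i$ removes the odd powers, so the result does not depend on $\beta_i$.

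As $\varphi$ is arbitrary, $\partial_y^\alpha\Gamma_\beta(\cdot,y)$ does not depend on $\beta_i$ when $y_i=0$. The same then holds for its derivatives in $\tau$. Changing one sign at a time shows that all derivatives of total order at most $150$ agree wherever two orthants meet. Thus $\Gamma$ is well defined and $C^{150}$ for $y\neq0$. It vanishes unless $|\tau|\leq\|y\|_1/6$, so it extends by zero to a $C^{150}$ function on $\R^4\setminus\{0\}$.

\emph{Step 3: a formula for $H_K$.} Fix $\xi\neq0$ and $\lambda$. Let $\theta$ range over the interval on which $s=\lambda+\theta\one\in\mathcal S$, and let $\tau$ solve \eqref{tau}. Then $y=\xi-\tau\one\neq0$, since otherwise $\tau=0$ and $\xi=0$. Equation \eqref{tau} is equivalent to
\[
\theta=\frac{\tau-\sum_i\lambda_i|y_i|}{\|y\|_1}.
\]
By uniqueness in \eqref{tau}, the continuous map $\theta\mapsto\tau$ is a bijection from this interval onto the set of $\tau$ with $y\neq0$ and $s^\lambda\in\mathcal S$, where $\beta$ is the sign vector of $y$. Except at the points $\tau=\xi_i$,
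\[
\frac{d\theta}{d\tau}=\frac{1+\beta^{\T}s}{\|y\|_1}>0 .
\]
We change variables, use Lemma~\ref{lem:taper}, and sum over $\lambda$. This gives
\begin{align*}
H_K(\xi)&=\int\|\xi-\tau\one\|_1\,\Gamma(\tau,\xi-\tau\one)\,d\tau\\
&=\sum_{i=1}^3\int|v|\,\Gamma\big(\xi_i-v,\ \xi-(\xi_i-v)\one\big)\,dv .
\end{align*}
The argument of $\Gamma$ is never zero. The integrands vanish unless $|\xi_i-v|\leq\|\xi\|_1/3$. We may therefore differentiate $150$ times in $\xi$ under the integral signs.

\section{Proof of lemma \ref{lem:series}}\label{app:series}
Let $\Pi_l$ be the orthogonal projection of $L^2(\Sp)$ onto the spherical harmonics of degree $l$. In this appendix, unlabelled norms and inner products of functions are those of $L^2(\Sp)$, and constants may depend on $K$. For $\Omega\in SO(3)$, write $(\Omega g)(\xi)=g(\Omega^{\T}\xi)$.

\emph{Step 1: thin copies of $K$.} For even $l\geq2$, the Legendre expansion of the absolute value gives
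\[
\big\|\Pi_l|\xi_1|\big\|=\frac{\sqrt{2l+1}}{(l-1)(l+2)}\binom{l}{l/2}2^{-l}\geq cl^{-2}.
\]
Let $E_l=\operatorname{diag}(1,c_0l^{-2},c_0l^{-2})$ with $0<c_0\leq1$, and let $g_l=H_{E_lK}$. Since $K=-K$, the function $g_l$ differs on $\Sp$ from $H_K([1,0,0]^{\T})|\xi_1|$ by at most $Cc_0l^{-2}$. We can therefore fix $c_0$ so that
\begin{equation}\label{visible}
\|\Pi_lg_l\|\geq cl^{-2}.
\end{equation}
On $\Sp$ we have $\|E_l\xi\|\geq c_0l^{-2}$, so the homogeneity of $H_K$ gives $\|g_l\|_{C^{150}(\Sp)}\leq Cl^{300}$. Applying the spherical Laplacian $75$ times shows that $\|\Pi_jg_l\|\leq Cl^{300}j^{-150}$ for $j\geq1$. In particular,
\begin{equation}\label{tail}
\|\Pi_jg_l\|\leq Cj^{-50}\quad\text{for }j>l^3 .
\end{equation}

\emph{Step 2: producing one harmonic.} Given a spherical harmonic $f$ of even degree $l\geq2$, put
\[
\varphi(\Omega)=(2l+1)\frac{\langle f,\Omega\Pi_lg_l\rangle}{\|\Pi_lg_l\|^2},\qquad
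M_l=\frac{(2l+1)\|f\|}{\|\Pi_lg_l\|}.
\]
Then $|\varphi|\leq M_l$, and $M_l\leq Cl^3\|f\|$ by \eqref{visible}. Schur orthogonality for the Haar probability measure gives $\int\varphi\,d\Omega=0$ and, for $j\geq1$,
\begin{equation}\label{schur}
\int\big(M_l+\varphi(\Omega)\big)\,\Omega\Pi_jg_l\,d\Omega=
\begin{cases}f,&j=l,\\0,&j\neq l.\end{cases}
\end{equation}

For $j\leq l^3$, the integrand is a polynomial of degree at most $2l^3$ in the entries of $\Omega$. In terms of unit quaternions, such polynomials are forms of degree $4l^3$ in four variables. They therefore span a space of dimension at most $Cl^9$. By Carath\'eodory's theorem, there are at most $Cl^9$ rotations $\Omega_\nu$ and weights $w_\nu\geq0$ that integrate all of them exactly. Define
\[
F_l=\sum_\nu w_\nu\big(M_l+\varphi(\Omega_\nu)\big)\,\Omega_\nu g_l .
\]
The coefficients are nonnegative and add up to $M_l$. Hence $F_l$ is the support function of a sum of at most $Cl^9$ linear images of $K$, and the norms of the matrices add up to $M_l$. By \eqref{schur} and \eqref{tail},
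\begin{equation}\label{triangular}
\begin{gathered}
\Pi_jF_l=0\ \ (1\leq j<l),\qquad\Pi_lF_l=f,\\
\|\Pi_jF_l\|\leq CM_lj^{-50}\ \ (j>l).
\end{gathered}
\end{equation}

\emph{Step 3: induction on the degree.} Start with $F_0=H_K$ and $M_0=1$, for which the last bound in \eqref{triangular} also holds. For $l=2,4,\ldots$, apply Step 2 to $f=-\Pi_l\sum_{i<l}F_i$, where the sum runs over even indices. Then
\[
M_l\leq Cl^{-47}\sum_{i<l}M_i .
\]
It follows that $\sum_lM_l\leq\prod_{l\geq2}(1+Cl^{-47})<\infty$, and hence that $M_l\leq Cl^{-47}$.

The series $\sum_lF_l$ thus converges uniformly on $\Sp$ to a positive even function. By \eqref{triangular}, all its components of positive even degree vanish, so it is constant. After division by this constant, it is the support function of $\B$.

Number the matrices in the order of their construction. Those of stage $l\geq2$ have indices at most $Cl^{10}$. Therefore
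\[
\sum_ii^4\|A_i\|\leq C+C\sum_{l\geq2}l^{40}\,l^{-47}<\infty .
\]

\section{Proof of lemma \ref{lem:golden}}\label{app:golden}
Fix $t$ and define
\[
g(r)=\frac{\sigma(r)}h\int_{-h/2}^{h/2}\kappa(t-r-v)\,dv,
\]
so that $\kappa_k(t)\sigma_{[k]}=hg(t_k+h/2)$. The function $g$ is continuous and decays exponentially. The functions $\kappa$ and $\dot\kappa$ are integrable, and $\ddot\kappa$ is a finite measure. Assumption~\ref{ass} therefore gives $\|g\|_{L^1}+\|g''\|_{L^1}\leq C$. Hence $\hat g(\omega)=\int g(r)e^{-2\pi\mathrm i\omega r}dr$ satisfies
\[
|\hat g(\omega)|\leq C/(1+\omega^2).
\]
The centered average of $\sigma$ over a window of length $h$ differs from $\sigma$ by at most $Ch^2$. Since $\rho=\kappa*\sigma$, we get $|\hat g(0)-\rho(t)|\leq Ch^2$.

Let $\ell=Lh$. The weighted sum in the lemma equals $\ell\sum_lg(t_a+h/2+l\ell)F(l\Phi)$. Expand $F$ in its absolutely convergent Fourier series and apply Poisson summation to each term. The result is a sum over $(j,p)\in\Z^2$ of terms of modulus $|\hat F(j)\hat g((p-j\Phi)/\ell)|$, and the term $(0,0)$ is $\hat F(0)\hat g(0)$. The error is thus at most
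\[
CMh^2+CM\!\!\sum_{(j,p)\neq(0,0)}\frac1{1+j^2}\min\Big(1,\frac{\ell^2}{(p-j\Phi)^2}\Big).
\]

The pairs in which $p$ is not the integer nearest to $j\Phi$ contribute at most $C\ell^2$ to this sum. For the remaining pairs, it suffices by symmetry to treat $j\geq1$. We use the standard bound $\operatorname{dist}(j\Phi,\Z)\geq1/(3j)$. For $J\leq j<2J$, it shows that the points $j\Phi$ modulo one are at distance at least $1/(6J)$ from each other and from zero. This block of indices therefore contributes at most
\[
\frac2{J^2}\sum_{i\geq1}\min\Big(1,\frac{(6J\ell)^2}{i^2}\Big)\leq C\min\Big(\ell^2,\frac\ell J\Big).
\]
Let $J$ run over the powers of two. The blocks with $J<n$ give at most $C\ell^2\log n$. The others give at most $C\ell/n\leq C\ell^2$. Since $\ell=L/n$, the lemma follows.

\section{Proof of theorem \ref{thm:upper}}\label{app:upper}
Let $\xi\in\Sp$. Apply Lemma~\ref{lem:golden} to the progression $a_i+L_i\Z$ and the function $F(\theta)=H_{\mathcal F_{\lambda_i}(\theta)}(A_i^{\T}\xi)$. By Lemma~\ref{lem:smooth}(i), we may take $M=C\|A_i\|$. Summing over $i$ and using \eqref{decomp}, \eqref{Pk} and $L_i\leq2i^2$, we obtain
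\begin{equation}\label{twosided}
\Big|\sum_{k\in\Z}\kappa_k(t)\sigma_{[k]}H_{P_k}(\xi)-\rho(t)\Big|\leq C\,\frac{\log n}{n^2}
\end{equation}
for all $t$ and $\xi$.

Each $P_k$ has the form $G_kP(s_k)$ with $s_k\in\mathcal S$ and a matrix $G_k$ of norm at most $C$, possibly zero. Let $G_k'$ be obtained from $G_k$ by raising every singular value below $n^{-2}$ to $n^{-2}$. By Lemma~\ref{lem:taper}, this changes the support function by at most $6n^{-2}$ on $\Sp$. Since $\sum_{k\in\Z}\kappa_k=1$ and $\rho\geq1$, the left-hand side of \eqref{twosided} for the modified sets is at most $\varepsilon_0\rho(t)$, where $\varepsilon_0=Cn^{-2}\log n$. Define
\[
U_k=\frac{\sigma_{[k]}}{1+\varepsilon_0}\,G_k'P(s_k).
\]
The matrix $G_k'$ is invertible, so $U_k$ is given by six inequalities. Lemma~\ref{lem:taper} gives $cn^{-2}\B\subset U_k\subset C\B$. Moreover,
\[
(1-2\varepsilon_0)\rho(t)\leq\sum_{k\in\Z}\kappa_k(t)H_{U_k}(\xi)\leq\rho(t).
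\]
The terms with $k<0$ are nonnegative, so the schedule is safe. Their sum is at most $C\int_t^\infty\kappa$, which tends to zero, so $\varepsilon\leq2\varepsilon_0$. The last assertion follows from Theorem~\ref{thm:lower}, because a $6$-schedule is an $m$-schedule for every $m\geq6$.

\section{Proof of theorem \ref{thm:mpc}}\label{app:mpc}
The feasible inputs form a product of nonempty polytopes, and the cost is strictly convex in them. Hence \eqref{mpc} has a unique solution. Constraint \eqref{ball} holds because the schedule is safe.

Consider the input $u=-\min(r_0,\|x_c\|/h)\,x_c/\|x_c\|$, with $u=0$ if $x_c=0$. It lies in every $U_k$, and $\|u\|\leq\|x_c\|/h$. If $\|x_c\|\leq hr_0$, then $x_c^+=0$. Otherwise $\|x_c^+\|=\|x_c\|-hr_0$, and $\|x_c\|^3$ decreases by at least $hr_0\|x_c\|^2$. In both cases, $\|x_c\|^2+\|x_c\|^3/(hr_0)$ decreases by at least $\|x_c\|^2$. With \eqref{iss} and the choice of $\Theta_1$ and $\Theta_2$, this gives
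\[
V(x^+)-V(x)\leq-x^{\T}Qx-u^{\T}Ru .
\]

Let $J_k^*$ be the optimal value of \eqref{mpc}. Applying the above law over the whole horizon shows that $x^{\T}Qx\leq J_k^*(x)\leq V(x)$. Appending it to the shifted optimal sequence shows that
\[
J_{k+1}^*(x_{k+1})\leq J_k^*(x_k)-x_k^{\T}Qx_k .
\]
These bounds do not depend on $k$, so the sampled closed loop is UGAS. The applied input satisfies $u_k^{\T}Ru_k\leq V(x_k)$, which extends the stability estimate to the times between samples.

For the last statement, fix $k$ and let $\ell\to\infty$. Only finitely many bounded input sets are involved, so $x_c(t_k)=-\ell\xi+O(1)$ and $x_s(t_k)=O(1)$. Up to a term that does not depend on the predicted inputs, the cost in \eqref{mpc} equals
\[
-\frac{3\Theta_2}{r_0}\,\ell^2\sum_{i=0}^{N-1}\xi^{\T}u_{i|k}+O(\ell),
\]
uniformly over the feasible set. Since this set is a product, optimality gives $\xi^{\T}u_k=H_{U_k}(\xi)-O(1/\ell)$. For fixed $t$, only finitely many samples enter $a_d(t)$. Hence $\xi^{\T}a_d(t)\to H_{\mathcal R(t)}(\xi)=(1-\Delta(t,\xi))\rho(t)$.

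\end{document}
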